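# Eliminating the Multipliers of a Linear Matrix Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The containment of an ellipsoid in a ball is a linear matrix inequality (LMI) with one multiplier, and Fortin's algorithm for the trust-region subproblem is a search over this multiplier. We ask what it costs to remove multipliers from an LMI.

Suppose a convex body is described by a strictly feasible LMI of order $N$, with $m$ multipliers and a bounded solution set. For every integer $K\ge1$, we construct an LMI of order $N^K$, without multipliers, whose solution set lies between the body and a copy of it dilated by $1+m/K$. This ratio is optimal as $N\to\infty$. Indeed, for fixed $m$ and $\epsilon$, we give explicit bodies for which the ratio $1+\epsilon$ requires order $N^{m/\epsilon}$, up to a power of $\log N$.

For centrally symmetric bodies with one multiplier, the ratio $1/\cos(\pi/K)$ is attainable for $K\ge3$. The ellipsoids contained in the unit ball of $\mathbb R^n$ form such a body. For small $\epsilon$ and $n\ge\epsilon^{-3}$, the least order which approximates it within $1+\epsilon$ is $n^{\Theta(1/\sqrt\epsilon)}$.

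## Introduction

Consider the problem of minimizing $x^TAx-2a^Tx$ over the unit sphere of $\mathbb R^n$. Fortin [8] shifts $A$ to a positive definite matrix $B$, so that the sublevel sets of the objective become the ellipsoids $\{rB^{-1/2}u+B^{-1}a:\|u\|\le1\}$. He then looks for the largest one contained in the unit ball. The central object of this approach is therefore the convex set

$$\mathcal E_n:=\{(Z,z)\in\mathbb R^{n\times n}\times\mathbb R^n:\ \|Zu+z\|\le1\text{ whenever }\|u\|\le1\}.$$

A pair $(Z,z)$ belongs to $\mathcal E_n$ if and only if, for some $\gamma$,

$$\begin{pmatrix}I&z&Z\\ z^T&1-\gamma&0\\ Z^T&0&\gamma I\end{pmatrix}\succeq0;\tag{1}$$

see [3] and [8, Lemma 2.1]. If (1) had no multiplier $\gamma$, the largest $r$ would be a single generalized eigenvalue. Instead, Fortin's algorithm solves an eigenvalue problem for each trial value of $\gamma$. The Rendl-Wolkowicz Algorithm [18] comes from a different semidefinite program, and it also keeps one parameter. This suggests a question: *how large must an LMI be if it describes $\mathcal E_n$, to a given accuracy, with no multiplier?*

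The question makes sense for any set

$$\mathcal P=\{y\in\mathbb R^p:\ M(y)+C(t)\succeq0\text{ for some }t\in\mathbb R^m\},\tag{2}$$

where $M$ is affine, $C$ is linear, and both take values in the symmetric matrices of order $N$. We call the entries of $t$ *multipliers*. We always assume that the LMI in (2) is strictly feasible and that its solutions $(y,t)$ form a bounded set.

A *spectrahedron of order $R$* is a set $\mathcal S=\{y:L(y)\succeq0\}$, where $L$ is affine with values in the symmetric matrices of order $R$. We say that $\mathcal S$ *approximates $\mathcal P$ within $1+\epsilon$* if, for some $y_0\in\mathcal P$,

$$\mathcal P\subseteq\mathcal S\subseteq y_0+(1+\epsilon)(\mathcal P-y_0).\tag{3}$$

Our main result determines the price of eliminating the multipliers. Every such set (2) is approximated within $1+m/K$ by a spectrahedron of order $N^K$ (Theorem 2.1). The ratio depends on neither $N$ nor $p$. The construction integrates a tensor power of the matrix over the multipliers and then differentiates the integral.

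Conversely, for fixed $m$ and $\epsilon$, explicit sets (2) require order at least $N^{m/\epsilon}(\log N)^{-O(1)}$, however the spectrahedron is built (Theorem 2.2). Thus the best ratio that order $N^K$ can guarantee tends to exactly

$$1+\frac mK\qquad\text{as }N\to\infty.$$

The set $\mathcal E_n$ is cheaper than the worst case because it is centrally symmetric. For such sets, one multiplier can be removed with an exponent of order $1/\sqrt\epsilon$ instead of $1/\epsilon$ (Theorem 3.1). For small $\epsilon$ and $n\ge\epsilon^{-3}$, the set $\mathcal E_n$ requires an exponent of this order (Theorem 3.2).

Section 1 reviews related work. Section 2 treats general convex bodies, and Section 3 returns to ellipsoids.

### 0.1 Notation

Vector norms are Euclidean and matrix norms are spectral. The space of real symmetric matrices of order $N$ is $\mathbb S^N$. For $X\in\mathbb S^N$, we write $\lambda_1(X)$ for its smallest eigenvalue, $X_+$ for its positive part and $X^{\otimes K}$ for its $K$-th Kronecker power. A *density matrix* is a positive semidefinite matrix of trace one. Logarithms are natural, and $\mathbb E$ denotes expectation.

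## 1 Literature Review

### 1.1 Spectrahedra and Their Projections

For $N$ linear inequalities, Fourier-Motzkin elimination removes $m$ variables exactly, and at most $N^{m+1}$ inequalities need to be kept. There is no exact analogue for LMIs, since a projection of a spectrahedron need not be a spectrahedron; see Ramana and Goldman [17]. For the trust-region subproblem, Adachi, Iwata, Nakatsukasa and Takeda [1] avoid a parameter search by solving one generalized eigenvalue problem. Their pencil is indefinite and does not give an LMI.

Kummer [9] and Li and Shu [12] bound the order of exact spectrahedral descriptions, notably of the Euclidean ball. Raghavendra, Ryder, Srivastava and Weitz [16] prove exponential lower bounds for hyperbolicity cones by a counting argument. Lower bounds on semidefinite lifts, such as those of Lee, Raghavendra and Steurer [11], cannot answer our question, because our sets have lifts of order $N$.

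### 1.2 Hierarchies of Eigenvalue Problems

The closest constructions we know are hierarchies of spectrahedra or eigenvalue bounds. They include those of Barvinok and Veomett [2] for convex bodies, Lasserre [10] for nonnegative polynomials, Lovitz and Johnston [13] for optimization on the sphere, and Moreno and Chandrasekaran [15] for bounded varieties. The error proved in [13] at level $K$ is $O(1/K)$, with a constant that depends on the dimension. Blomenhofer and Laurent [5] show that this hierarchy cannot converge faster than $1/K^2$. In contrast, our upper bound involves only the number of multipliers, and our lower bound applies to every spectrahedron.

Some of our ideas come from quantum information theory. The idea of bounding a dimension by accumulating entropy one coordinate at a time is that of Nayak [19]. We need a version in which the entropy is weighted by a matrix. Sedlák, Bisio and Ziman [20] show that a unitary of order $d$, stored from $K$ uses, can be retrieved with optimal probability $K/(K+d^2-1)$. This formula suggested that $1+m/K$ should be sharp, although we do not use their theorem. The sine weights of Section 3.2 are classical, and appear for example in the optimal clocks of Bužek, Derka and Massar [6].

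## 2 General Convex Bodies

### 2.1 Assumptions and Duality

Throughout, $p,m\ge1$, and sets of the form (2) satisfy the following assumption.

**Assumption 2.1.1.** The set $\{(y,t):M(y)+C(t)\succeq0\}$ is bounded, and $M(y)+C(t)\succ0$ at one of its points.

Then $\mathcal P$ is compact and has an interior point. Moreover, $C(t)\succeq0$ only if $t=0$. It follows that the cone $\{Y-C(t):Y\succeq0,\ t\in\mathbb R^m\}$ is closed. Its dual cone is

$$\mathcal C:=\{\rho\succeq0:\operatorname{tr}(\rho\, C(t))=0\text{ for all }t\},$$

and therefore

$$y\in\mathcal P\iff\operatorname{tr}(\rho M(y))\ge0\text{ for all }\rho\in\mathcal C.\tag{2.1}$$

We also need two standard facts.

**Lemma 2.1.** *Let $\mathcal S$ be a bounded spectrahedron of order $R$ with an interior point $y_1$.*

1. *$\mathcal S=\{y:L(y)\succeq0\}$ for an affine $L$ of order at most $R$ with $L(y_1)=I$.*
2. *For such an $L$, every affine function that is nonnegative on $\mathcal S$ equals $\operatorname{tr}(\sigma L(y))$ for some $\sigma\succeq0$.*

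*Proof.* 1. In any description of $\mathcal S$, we have $L(y_1)\pm(L(y)-L(y_1))\succeq0$ for $y$ near $y_1$. Hence every $L(y)$ vanishes on the null space of $L(y_1)$. Restrict to the orthogonal complement and apply a congruence.

2. Semidefinite duality gives the representation up to a nonnegative additive constant. Since $\mathcal S$ is bounded, the linear space $\{L(y)-I\}$ contains no nonzero positive semidefinite matrix. It is thus orthogonal to some $\sigma_0\succ0$. Then $\operatorname{tr}(\sigma_0L(y))$ is a positive constant, so the additive constant can be absorbed in $\sigma$. □

### 2.2 Integrating Out the Multipliers

Fix an integer $K\ge1$ and a real $\alpha>0$. Let $w(Y):=\max\{\lambda_1(Y),0\}^\alpha$ and define, for $X\in\mathbb S^N$,

$$V(X):=\int_{\mathbb R^m}w(X+C(t))\,dt,\qquad F(X):=\int_{\mathbb R^m}w(X+C(t))\,(X+C(t))^{\otimes K}\,dt.$$

By Assumption 2.1.1, $\lambda_1(C(t))\le-c\|t\|$ for some $c>0$. The integrands therefore vanish for $\|t\|>\|X\|/c$, and $V$ and $F$ are continuous.

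**Lemma 2.2.**

1. *$V$ and $F$ are unchanged when $C(t)$ is added to $X$.*
2. *They are positively homogeneous of degrees $m+\alpha$ and $m+\alpha+K$, respectively.*
3. *If $X\preceq X'$, then $V(X)\le V(X')$ and $0\preceq F(X)\preceq F(X')$.*
4. *For $\rho\in\mathcal C$, we have $\operatorname{tr}(\rho^{\otimes K}F(X))=V(X)\,(\operatorname{tr}\rho X)^K$.*
5. *Both are Lipschitz near any $X_0$ with $V(X_0)>0$.*

*Proof.* Items 1 and 2 follow by changes of variable. Item 3 holds for the integrands, because $0\preceq Y\preceq Y'$ implies $0\preceq Y^{\otimes K}\preceq Y'^{\otimes K}$. Item 4 follows from $\operatorname{tr}(\rho(X+C(t)))=\operatorname{tr}\rho X$.

For item 5, we may assume $X_0\succ0$ by item 1. For $X,X'$ near $X_0$, we have $(1-\tau)X\preceq X'\preceq(1+\tau)X$ with $\tau=2\|X-X'\|/\lambda_1(X_0)$. Now apply items 2 and 3. □

**Theorem 2.1.** *Let $\mathcal P$ be given by (2), under Assumption 2.1.1. For every integer $K\ge1$, some spectrahedron of order $N^K$ approximates $\mathcal P$ within $1+m/K$.*

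*Proof.* The continuous function $V(M(y))$ vanishes outside $\mathcal P$ and is positive somewhere. Let $y_0\in\mathcal P$ maximize it, and let $X_0:=M(y_0)$.

The LMI we want is the derivative of $F$ at $X_0$. Since this derivative may not exist, let $\mathcal J$ be the convex hull of all limits of $(DV(X),DF(X))$, as $X\to X_0$ through points where both maps are differentiable. Differentiate items 1 to 4 of Lemma 2.2, and then take limits and convex combinations. We find that every $(\ell,\Lambda)\in\mathcal J$ satisfies

$$\Lambda(C(t))=0,\qquad\Lambda(Y)\succeq0\text{ for }Y\succeq0,\qquad\ell(X_0)=(m+\alpha)V(X_0),\tag{2.2}$$

and, for $\rho\in\mathcal C$ and $X\in\mathbb S^N$,

$$\operatorname{tr}(\rho^{\otimes K}\Lambda(X))=(\operatorname{tr}\rho X_0)^{K-1}\big[\ell(X)\operatorname{tr}\rho X_0+KV(X_0)\operatorname{tr}\rho X\big].\tag{2.3}$$

By item 5 and [7, Theorem 2.5.1], the functionals $\ell$ form the generalized gradient of $V$ at $X_0$. Since $y_0$ maximizes $V\circ M$, one of them is constant on $M(\mathbb R^p)$ [7, Proposition 2.3.2 and Theorem 2.3.10]. Fix such a pair $(\ell,\Lambda)$ and let

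$$\mathcal S_\alpha:=\{y:\Lambda(M(y))\succeq0\}.$$

By (2.2), $\mathcal P\subseteq\mathcal S_\alpha$. Conversely, let $y\in\mathcal S_\alpha$ and $0\ne\rho\in\mathcal C$. We have $\operatorname{tr}\rho X_0>0$, because $X_0+C(t)\succ0$ for some $t$. Also $\ell(M(y))=(m+\alpha)V(X_0)$. Thus (2.3) gives

$$(m+\alpha)\operatorname{tr}\rho M(y_0)+K\operatorname{tr}\rho M(y)\ge0.$$

By (2.1), we conclude that

$$\frac{(m+\alpha)y_0+Ky}{m+\alpha+K}\in\mathcal P.\tag{2.4}$$

It remains to let $\alpha\to0$. Fix an interior point $y_1$ of $\mathcal P$. By Lemma 2.1, after padding with an identity block, $\mathcal S_\alpha=\{y:L_\alpha(y)\succeq0\}$ with $L_\alpha$ of order $N^K$ and $L_\alpha(y_1)=I$. Each $\mathcal S_\alpha$ contains a fixed ball about $y_1$, so the coefficients of $L_\alpha$ are bounded. Along a sequence $\alpha\to0$, the maps $L_\alpha$ converge to some $L$ and the points $y_0$ converge to some $\bar y\in\mathcal P$.

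The set $\mathcal S=\{y:L(y)\succeq0\}$ contains $\mathcal P$. If $L(y)\succ0$, then eventually $y\in\mathcal S_\alpha$, and (2.4) yields $(m\bar y+Ky)/(m+K)\in\mathcal P$. Such points $y$ are dense in $\mathcal S$. Hence $\mathcal S\subseteq\bar y+(1+m/K)(\mathcal P-\bar y)$. □

### 2.3 Entropy Functions

Let $h(r):=-r\log r$, with $h(0)=0$. We use two classical facts [4, Chapters V and IX]. First, $h$ is operator concave on positive semidefinite matrices. Second, the relative entropy $\operatorname{tr}\rho(\log\rho-\log\sigma)$ is jointly convex in the density matrices $\rho$ and $\sigma$.

The next lemma bounds from below the entropy created by averaging, when it is measured with a matrix weight $W$.

**Lemma 2.3.** *Let $\rho_1,\dots,\rho_d\succeq0$ have mean $\bar\rho$, let $0\preceq Y_j\preceq W$ for all $j$, and let $\mu>0$. Then*

$$\operatorname{tr}W\Big(h(\bar\rho)-\frac1d\sum_jh(\rho_j)\Big)\ge\frac1d\sum_j\big[\operatorname{tr}(Y_j\rho_j)\log\mu-\mu\operatorname{tr}(Y_j\bar\rho)\big].$$

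*Proof.* By continuity, assume all $\rho_j\succ0$. Operator concavity gives

$$\Delta_j:=h(\bar\rho)+Dh(\bar\rho)[\rho_j-\bar\rho]-h(\rho_j)\succeq0.$$

The left side of the claim is the mean of $\operatorname{tr}W\Delta_j$, which is at least the mean of $\operatorname{tr}Y_j\Delta_j$. Indices with $Y_j=0$ contribute zero to this mean and to the right side. For the others, let

$$\Phi(\rho):=\operatorname{tr}(Y_jh(\rho))-h(\operatorname{tr}Y_j\rho),\qquad\rho\succ0.$$

This function is positively homogeneous of degree one, and it is concave on the slice $\operatorname{tr}Y_j\rho=1$. It is therefore concave. With $\xi=\operatorname{tr}Y_j\rho_j$ and $\zeta=\operatorname{tr}Y_j\bar\rho$, its tangent inequality at $\bar\rho$ reads

$$\operatorname{tr}Y_j\Delta_j\ge\xi\log(\xi/\zeta)-\xi+\zeta.$$

Since $\xi\log(\xi/(\mu\zeta))\ge\xi-\mu\zeta$, the right side is at least $\xi\log\mu-\mu\zeta$. □

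Both lower bounds use the following setting. Let $s=(s_i)_{i\in\Gamma}$ have independent entries, uniform on $\{1,\dots,d\}$, and let $\sigma_s$ be a density matrix of order $R$ for each $s$. For $U\subseteq\Gamma$, let $\sigma_U$ be the average of $\sigma_s$ over the entries $s_i$ with $i\in U$. It is a function of the remaining entries. Define

$$\Theta(U):=\mathbb E\,h(\sigma_U),\qquad T(U):=\operatorname{tr}\Theta(U)\in[0,\log R].$$

**Lemma 2.4.** *Let $U\subseteq U'\subseteq\Gamma$ and $\mu>0$.*

1. *If $H\succeq0$ is a function of $(s_i)_{i\notin U'}$, then*
$$0\le\mathbb E\operatorname{tr}Hh(\sigma_U)\le\mathbb E\operatorname{tr}Hh(\sigma_{U'})\le\mathbb E\operatorname{tr}(H\sigma_s)\log\mu+\mu^{-1}\,\mathbb E\operatorname{tr}H.$$
2. *If $i\notin U$ and $0\preceq Y_j\preceq W$ are fixed matrices, then*
$$\operatorname{tr}W\big(\Theta(U\cup\{i\})-\Theta(U)\big)\ge\mathbb E\operatorname{tr}(Y_{s_i}\sigma_s)\log\mu-\frac\mu d\sum_j\mathbb E\operatorname{tr}(Y_j\sigma_s).$$
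3. *$\sum_{i\in U'\setminus U}\big(T(U')-T(U'\setminus\{i\})\big)\le T(U')-T(U)$.*

*Proof.* 1. The three inequalities follow, in order, from $h\ge0$ on $[0,1]$, from operator concavity, and from the scalar bound $h(r)\le r\log\mu+1/\mu$.

2. Fix the entries outside $U\cup\{i\}$, apply Lemma 2.3, and average.

3. For $i\notin U$, the increment $T(U\cup\{i\})-T(U)$ is the expected relative entropy of $\sigma_U$ with respect to $\sigma_{U\cup\{i\}}$. By joint convexity, it does not increase when $U$ is enlarged by indices other than $i$. Now add the elements of $U'\setminus U$ to $U$ one at a time and sum the increments. □

### 2.4 Bounding the Order from Below

Let $N=(m+1)n$, and let $P_0,\dots,P_m$ be the projectors onto the $m+1$ coordinate blocks of size $n$. In the affine space $\mathcal A:=\{X\in\mathbb S^N:\operatorname{tr}(P_lX)=n\text{ for all }l\}$, define

$$\mathcal P_{m,n}:=\{X\in\mathcal A:X+C(t)\succeq0\text{ for some }t\},\qquad C(t):=\sum_{l=1}^mt_l(P_l-P_0).$$

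This is the LMI of the Lagrangian relaxation for a quadratic form on a product of $m+1$ spheres. Its solutions $(X,t)$ correspond affinely and bijectively to the positive semidefinite matrices of trace $N$, so Assumption 2.1.1 holds.

**Theorem 2.2.** *Fix $m\ge1$ and $\epsilon>0$. There is a constant $c=c(m,\epsilon)$ such that, for all large $n$, every spectrahedron which approximates $\mathcal P_{m,n}$ within $1+\epsilon$ has order*

$$R\ge N^{m/\epsilon}(\log N)^{-c}.$$

The idea is as follows. By duality, the spectrahedron encodes a vector $\phi$ in a density matrix of order $R$, from which $\phi\phi^T$ is read with a noise fraction close to $\epsilon/(1+\epsilon)$. We track the part of the entropy carried by the noise. It cannot exceed about $\frac{\epsilon}{1+\epsilon}\log R$, yet each multiplier raises it by about $\frac1{1+\epsilon}\log N$.

*Proof.* Let $\mathcal S=\{X\in\mathcal A:L(X)\succeq0\}$ satisfy (3) with center $X_0$. By Lemma 2.1, assume $L(I)=(m+1)I$. Since $\mathbb S^N$ is the direct sum of the span of $\mathcal A$ and the range of $C$, the map $L$ extends to a linear map on $\mathbb S^N$ with $L(C(t))=0$. A nonzero $Y\succeq0$ is, modulo the range of $C$, a positive multiple of a point of $\mathcal P_{m,n}$. Therefore

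$$L(Y)\succeq0\text{ for }Y\succeq0,\qquad L(P_l)=I\text{ for all }l.$$

Set

$$k=\lceil\log n\rceil,\qquad d=\Big\lfloor\frac n{(m+1)k(k+1)}\Big\rfloor,\qquad\epsilon'=\Big(1+\frac1k\Big)\epsilon,\qquad\delta=\frac{\epsilon'}{1+\epsilon'}.$$

*Step 1: the density matrices.* Choose $Y_0=X_0+C(t)\succeq0$ and let $a_l=\operatorname{tr}(P_lY_0)/n$, so that $\sum_la_l=m+1$. At least $n/(k+1)\ge(m+1)kd$ eigenvalues of the $l$-th diagonal block of $Y_0$ are at most $(1+1/k)a_l$. Within the spans of the corresponding eigenvectors, we can choose successively subspaces of dimension $kd$, one in each block, which are mutually orthogonal for the form $Y_0$.

Let $\Gamma=\Gamma_0\cup\dots\cup\Gamma_m$ be a disjoint union with $|\Gamma_l|=k$. Label an orthonormal basis of the $l$-th subspace as $e_{ij}$, with $i\in\Gamma_l$ and $1\le j\le d$. For $s\in\{1,\dots,d\}^\Gamma$, let

$$\phi_s:=k^{-1/2}\sum_{i\in\Gamma}e_{is_i}.$$

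Each block of $\phi_s$ has unit norm, so $\phi_s^TC(t)\phi_s=0$. Hence $\phi_s^TX_0\phi_s=\phi_s^TY_0\phi_s\le(1+1/k)(m+1)$.

If $X\in\mathcal S$, then $X+\epsilon X_0\in(1+\epsilon)\mathcal P_{m,n}$, and consequently $\phi_s^TX\phi_s+\epsilon'(m+1)\ge0$. On $\mathcal A$ we have $m+1=\operatorname{tr}X/n$. Lemma 2.1 thus provides $\sigma_s\succeq0$ with

$$\operatorname{tr}(\sigma_sL(X))=(1-\delta)\,\phi_s^TX\phi_s+\delta\,\frac{\operatorname{tr}X}n\tag{2.5}$$

for $X\in\mathcal A$. Both sides are linear and vanish on the range of $C$, so (2.5) holds on $\mathbb S^N$. Taking $X=P_0$ gives $\operatorname{tr}\sigma_s=1$.

Let $Y_{ij}:=L(e_{ij}e_{ij}^T)$ and $W_i:=\sum_jY_{ij}$. Then, for each $l$,

$$0\preceq Y_{ij}\preceq W_i,\qquad\sum_{i\in\Gamma_l}W_i\preceq I,\qquad\sum_{i\in\Gamma_l}\operatorname{tr}(Y_{is_i}\sigma_s)\ge1-\delta.\tag{2.6}$$

*Step 2: comparing two indices.* For $i\notin U$, define $S_i(U):=\mathbb E\operatorname{tr}Y_{is_i}h(\sigma_U)$. We claim that

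$$|S_i(U)-S_{i'}(U)|\le\omega:=\frac{3\log(NR)}{\sqrt n}\qquad\text{for }i,i'\notin U.\tag{2.7}$$

For $i\ne i'$, let $u=e_{is_i}$, $v=e_{i's_{i'}}$ and

$$Q:=\frac{\sqrt n}2(u-v)(u-v)^T+\frac1{2\sqrt n}(u+v)(u+v)^T.$$

Completing a square shows that $uu^T-vv^T\preceq Q$. Also $0\preceq Q\preceq\sqrt n\,I$, so $\operatorname{tr}L(Q)\le NR/\sqrt n$. Since $\phi_s\perp u-v$, equation (2.5) gives $\operatorname{tr}(\sigma_sL(Q))\le2/\sqrt n$. Item 1 of Lemma 2.4, with $H=L(Q)$ and $\mu=NR$, now yields

$$S_i(U)-S_{i'}(U)\le\mathbb E\operatorname{tr}L(Q)h(\sigma_U)\le\frac{2\log(NR)+1}{\sqrt n}\le\omega.$$

Exchanging $i$ and $i'$ proves (2.7).

*Step 3: the entropy carried by the noise.* For $U$ disjoint from $\Gamma_m$, let

$$S(U):=\sum_{i\in\Gamma_m}S_i(U),\qquad D(U):=T(U)-S(U).$$

Then $D(U)=\mathbb E\operatorname{tr}Hh(\sigma_U)$, where $H=I-\sum_{i\in\Gamma_m}Y_{is_i}$. By (2.6), $0\preceq H\preceq I$ and $\operatorname{tr}H\sigma_s\le\delta$. Item 1 of Lemma 2.4, with $\mu=R$, shows that $D$ is nondecreasing and that

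$$0\le D(U)\le\delta\log R+1.\tag{2.8}$$

*Step 4: each multiplier raises $D$.* Fix $0\le l<m$. Let $U=\Gamma_0\cup\dots\cup\Gamma_{l-1}$ and $U'=U\cup\Gamma_l$, and let $U^i=U'\setminus\{i\}$ for $i\in\Gamma_l$. All sums in this step are over $i\in\Gamma_l$. Since $\Theta(U')\succeq\Theta(U)$ and $\sum_iW_i\preceq I$,

$$T(U')-T(U)\ge\sum_i\operatorname{tr}W_i\big(\Theta(U')-\Theta(U^i)\big)+\sum_i\operatorname{tr}W_i\big(\Theta(U^i)-\Theta(U)\big).$$

By (2.6) and item 2 of Lemma 2.4 with $\mu=d$, the first sum is at least $(1-\delta)\log d-1$. By item 1 with $H=W_i-Y_{is_i}$, followed by (2.7), the second sum is at least

$$\sum_i\big(S_i(U^i)-S_i(U)\big)\ge\frac1k\sum_iS(U^i)-S(U)-2k\omega.$$

The inequality $D(U^i)\le D(U')$ says that $S(U^i)\ge S(U')-(T(U')-T(U^i))$. Averaging over $i$ and using item 3 gives

$$\frac1k\sum_iS(U^i)\ge S(U')-\frac{T(U')-T(U)}k.$$

Combining these estimates, we obtain

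$$D(U')-D(U)\ge(1-\delta)\log d-1-2k\omega-\frac{T(U')-T(U)}k.$$

*Step 5: conclusion.* Sum over $l=0,\dots,m-1$ and use (2.8). This gives

$$\Big(\delta+\frac1k\Big)\log R+2mk\omega\ge m(1-\delta)\log d-m-1.$$

Our parameters satisfy $\delta=\frac\epsilon{1+\epsilon}+O(1/\log N)$ and $\log d=\log N-O(\log\log N)$. Substituting these and the value of $\omega$, we find

$$\Big(\frac\epsilon{1+\epsilon}+O\Big(\frac1{\log N}\Big)\Big)\log R\ge\frac m{1+\epsilon}\log N-O(\log\log N).$$

Hence $\log R\ge(m/\epsilon)\log N-O(\log\log N)$. □

**Corollary 2.1.** *Fix integers $m,K\ge1$. Let $r_N$ be the infimum of the ratios within which every set (2) of order at most $N$, satisfying Assumption 2.1.1, is approximated by a spectrahedron of order $N^K$. Then $r_N\le1+m/K$ and $r_N\to1+m/K$ as $N\to\infty$.*

*Proof.* The inequality is Theorem 2.1. For $0<\epsilon<m/K$, Theorem 2.2 with $n=\lfloor N/(m+1)\rfloor$ shows that $r_N\ge1+\epsilon$ for all large $N$. □

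## 3 Ellipsoids Contained in a Ball

### 3.1 Background Results

The LMI (1) has order $2n+1$ and forces $0\le\gamma\le1$. It is strict at $Z=0$, $z=0$, $\gamma=1/2$. Thus $\mathcal E_n$ is a set (2) with $m=1$, and Assumption 2.1.1 holds. Moreover, $\mathcal E_n=-\mathcal E_n$.

With one multiplier, matrices of rank one suffice in (2.1). This is the following form of Finsler's theorem; see Moré [14].

**Lemma 3.1.** *Let $X,C\in\mathbb S^N$, with $C$ indefinite. Then $X+tC\succeq0$ for some $t\in\mathbb R$ if and only if $\phi^TX\phi\ge0$ whenever $\phi^TC\phi=0$.* □

### 3.2 Exploiting the Symmetry

**Theorem 3.1.** *Let $\mathcal P$ be given by (2) with $m=1$, under Assumption 2.1.1, and suppose $\mathcal P=-\mathcal P$. For every integer $K\ge3$, there is a spectrahedron $\mathcal S$ of order at most $N^K$ with*

$$\mathcal P\subseteq\mathcal S\subseteq\frac1{\cos(\pi/K)}\,\mathcal P.$$

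*Proof.* Averaging a strictly feasible point $(y,t)$ with a feasible point $(-y,t')$ gives a strictly feasible point with $y=0$. After a shift of $t$ and a congruence, the LMI reads $I-J(y)+tC\succeq0$, with $J$ linear. The matrix $C$ is indefinite by boundedness. Let

$$\Omega=\{\phi:\|\phi\|=1,\ \phi^TC\phi=0\},\qquad\nu(y)=\max_{\phi\in\Omega}\phi^TJ(y)\phi.$$

By Lemma 3.1, $\mathcal P=\{y:\nu(y)\le1\}$. Since $\mathcal P$ is bounded and symmetric, $\nu$ is a norm.

Write $\phi\in\Omega$ as $u+v$, where $u$ and $v$ lie in the spectral subspaces of $C$ for the nonnegative and the negative eigenvalues, respectively. The vectors $|C|^{1/2}u$ and $|C|^{1/2}v$ have the same norm $r$. Let $\hat u$ and $\hat v$ be their normalizations, or any orthonormal pair if $r=0$. Define

$$\xi_j:=\hat u^{\otimes j}\otimes\hat v^{\otimes(K-1-j)},\qquad\Psi_\phi:=\sum_{j=1}^{K-1}c_j\,(u\otimes\xi_{j-1}+v\otimes\xi_j),\qquad c_j:=\sqrt{\tfrac2K}\sin\tfrac{\pi j}K.$$

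The vectors $\xi_0,\dots,\xi_{K-1}$ are orthonormal, $\sum_jc_j^2=1$, and $\sum_jc_jc_{j+1}=\kappa:=\cos(\pi/K)$. In particular, $\|\Psi_\phi\|=1$.

For $\phi,\phi'\in\Omega$, let $\alpha=\hat u^T\hat u'$ and $\beta=\hat v^T\hat v'$. Then

$$\Psi_\phi^T(C\otimes I)\Psi_{\phi'}=rr'\sum_jc_j^2\big(\alpha\cdot\alpha^{j-1}\beta^{K-j}-\beta\cdot\alpha^j\beta^{K-1-j}\big)=0.$$

So the quadratic form $C\otimes I$ vanishes on the span $\mathcal H$ of the vectors $\Psi_\phi$. Let $\mathcal S$ be the set of $y$ for which the form $(I-J(y))\otimes I$ is nonnegative on $\mathcal H$. This is a spectrahedron of order $\dim\mathcal H\le N^K$, and it contains $\mathcal P$.

Finally, let $y\in\mathcal S$ and let $\phi=u+v$ attain $\nu(y)$. The vector $\bar\phi=u-v$ also lies in $\Omega$. Therefore

$$1\ge\Psi_\phi^T(J(y)\otimes I)\Psi_\phi=\frac{1+\kappa}2\phi^TJ(y)\phi+\frac{1-\kappa}2\bar\phi^TJ(y)\bar\phi\ge\frac{1+\kappa}2\nu(y)-\frac{1-\kappa}2\nu(-y)=\kappa\,\nu(y).\qquad□$$

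### 3.3 Bounding the Order for Ellipsoids

We can now answer the question of the introduction. The argument of Section 2.4 does not apply directly, since the noise is no longer spread over many directions and (2.7) is lost. We replace (2.7) by a curvature inequality, which is the source of the square root.

**Theorem 3.2.** *There are absolute constants $c,\epsilon_0>0$ such that, if $0<\epsilon\le\epsilon_0$ and $n\ge\epsilon^{-3}$, the least order $R$ of a spectrahedron which approximates $\mathcal E_n$ within $1+\epsilon$ satisfies*

$$n^{c/\sqrt\epsilon}\le R\le(2n+1)^{\lceil\pi/\sqrt\epsilon\,\rceil}.$$

*Proof.* The upper bound follows from Theorem 3.1, because $\cos\sqrt\epsilon\ge1-\epsilon/2\ge1/(1+\epsilon)$ for $\epsilon\le1$.

For the lower bound, let $\mathcal S$ approximate $\mathcal E_n$ within $1+\epsilon$. By symmetry, $\mathcal S\subseteq(1+2\epsilon)\mathcal E_n$. By Lemma 2.1, $\mathcal S=\{(Z,z):I+L(Z,z)\succeq0\}$ with $L$ linear. Set $k=\lfloor1/(2\epsilon)\rfloor\ge2$ and $d=\lfloor(n-1)/k\rfloor$. Since $n\ge8k^3$, we have $d/k\ge n^{1/3}$.

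*Step 1: functions and matrices.* For a function $g(\tilde u,w)=g_0+w^T(Z\tilde u+z)$ on the product of two unit balls, let $\hat g:=g_0I+L(Z,z)$. If $g\ge0$, then $(Z,z)\in g_0\mathcal E_n$, and so $\hat g\succeq0$.

For each point $(\tilde u,w)$, the affine function $1+(1-1/k)\,w^T(Z\tilde u+z)$ of $(Z,z)$ is nonnegative on $\mathcal S$. Lemma 2.1 thus gives a density matrix $\sigma$ such that, for all $g$,

$$\operatorname{tr}(\sigma\hat g)=\Big(1-\frac1k\Big)g(\tilde u,w)+\frac{g_0}k.\tag{3.1}$$

Write $\tilde u=(u_0,u)$ and $\sqrt2\,w=(v_0,v)$, with $u,v\in\mathbb R^{n-1}$. Label $kd$ of the coordinates of $\mathbb R^{n-1}$ by pairs $(i,j)$, with $i\in\Gamma=\{1,\dots,k\}$ and $1\le j\le d$. Let $e_{ij}$ be the coordinate vectors and let $x=x_s:=k^{-1/2}\sum_ie_{is_i}$. Let $\sigma_s$ satisfy (3.1) at the point $u_0=0$, $v_0=1$, $u=v=x$. The function $b:=2-v_0-v^Tu$ vanishes at these points. Since $\|u\|\le1$ and $v_0^2+\|v\|^2\le2$, it satisfies

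$$2b\ge(v_0-1)^2+\|v-u\|^2,\qquad b\le4.\tag{3.2}$$

Let $G:=\hat b+I/k$. Then $I/k\preceq G\preceq5I$ and $\operatorname{tr}(G\sigma_s)=3/k$.

*Step 2: the weights.* Let $y_{ij}:=u_{ij}v_{ij}$. Any sum of distinct functions $y_{ij}$ is at least $-\|v-u\|^2/4\ge-b$. Hence any sum of distinct matrices $\hat y_{ij}$ is $\succeq-G$. Define

$$Q_{ij}:=G^{-1/2}\hat y_{ij}G^{-1/2},\qquad Y_{ij}:=G^{1/2}(Q_{ij})_+G^{1/2},\qquad W_i:=\sum_j\hat y_{ij}+2G.$$

Since $Q_{ij}\succeq-I$, we have $\hat y_{ij}\preceq Y_{ij}\preceq\hat y_{ij}+G\preceq W_i$. Also $Y_{ij}\succeq0$.

For any choice of signs, $|\sum\pm y_{ij}|\le2$, and so $\|\sum\pm Q_{ij}\|\le2k$. Squaring and averaging over the signs gives $\sum Q_{ij}^2\preceq4k^2I$. The scalar inequality $r_+\le r^2/(2\tau)+\tau/2$, with $\tau=2k/\sqrt{kd}$, then gives $\sum(Q_{ij})_+\preceq2k\sqrt{kd}\,I$. Together with (3.1), this yields

$$\sum_i\operatorname{tr}(Y_{is_i}\sigma_s)\ge1-\frac1k\ge\frac12,\qquad\sum_{i,j}\operatorname{tr}(Y_{ij}\sigma_s)\le6\sqrt{kd}.$$

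Let $U$ be a uniformly random subset of $\Gamma$. Put $\theta_i=1$ for $i\in U$ and $\theta_i=-1$ otherwise. Item 2 of Lemma 2.4, with $\mu=\sqrt{d/k}$, gives

$$2\,\mathbb E_U\operatorname{tr}\Big(\sum_i\theta_iW_i\Big)\Theta(U)=\sum_i\mathbb E_U\operatorname{tr}W_i\big(\Theta(U\cup\{i\})-\Theta(U\setminus\{i\})\big)\ge\frac14\log\frac dk-6.\tag{3.3}$$

*Step 3: the curvature inequality.* Fix $U$. Let $P$ project onto the coordinates $(i,j)$ with $i\notin U$, and let $\bar\theta=\frac1k\sum_i\theta_i=1-2\|Px\|^2$. The function

$$f:=(v-v_0x)^TP(u-x)+3b$$

has the form considered in Step 1, with constant term $6$. It depends on $s$ only through $(s_i)_{i\notin U}$, it vanishes at the point which defines $\sigma_s$, and $f\le16$.

By (3.2), the difference between $v-v_0x$ and $u-x$ has squared norm at most $4b$. Hence $f\ge\frac12\|P(u-x)\|^2+b$, and

$$\sum_{i,j}\theta_iy_{ij}\le1-2\|Pu\|^2+\|v-u\|\le\bar\theta+4\|P(u-x)\|+\sqrt{2b}\le\bar\theta+8\sqrt f\le\bar\theta+\frac4{\sqrt k}+4\sqrt k\,f.$$

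It follows that

$$\sum_i\theta_iW_i\preceq H:=\Big(|\bar\theta|+\frac4{\sqrt k}\Big)I+4\sqrt k\,\hat f+2k|\bar\theta|\,G.$$

We have $0\preceq H\preceq80kI$, and (3.1) gives $\operatorname{tr}(H\sigma_s)=7|\bar\theta|+28/\sqrt k$. Apply item 1 of Lemma 2.4 with $\mu=80kR$, and use $\mathbb E_U|\bar\theta|\le1/\sqrt k$. The left side of (3.3) is then at most $70k^{-1/2}\log(80kR)+2$. Therefore

$$\log R\ge\frac{\sqrt k}{70}\Big(\frac{\log n}{12}-8\Big)-\log(80k).$$

Since $n\ge8k^3$, the right side is at least $c\,\epsilon^{-1/2}\log n$ once $\epsilon$ is small enough. □

## Conclusion

We have determined the worst-case price of eliminating a fixed number of multipliers from a strictly feasible LMI with a bounded solution set. Order $N^K$ always gives the ratio $1+m/K$, and no smaller ratio can be guaranteed as $N\to\infty$. For the LMI behind Fortin's algorithm, central symmetry lowers the exponent to $\Theta(1/\sqrt\epsilon)$, but no further, when $\epsilon$ is small and $n\ge\epsilon^{-3}$. Thus the single multiplier in (1) cannot be replaced, at all accuracies, by an LMI whose order is a fixed power of $n$.

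Some questions remain. When $m/\epsilon$ is not an integer, our bounds leave the exponent between $m/\epsilon$ and $\lceil m/\epsilon\rceil$. We have not determined the constant in the exponent for $\mathcal E_n$, nor the best exponent for symmetric bodies with several multipliers. Finally, Theorem 2.1 bounds the order of the new LMI, and we have not studied the cost of computing its coefficients.
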